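# Slowly changing background variables identify functional causal models from observation alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debugging a running system with a causal model faces two obstacles: (1) observations do not determine the causal diagram, and (2) even experiments do not determine counterfactuals.

We show that, for variables with finite ranges, both obstacles disappear when the background variables persist in time. Every stationary process that is positive, continuous in probability and asymptotically independent has a unique finest functional causal model. Hence, without hidden confounding, passive observation determines the diagram and all interventional and counterfactual probabilities. The mechanisms are arbitrary, and neither faithfulness nor genericity is assumed. For slow backgrounds in discrete time, we prove that one log of length $n$ gives the effects of all interventions with error $O(n^{-1/2}\log^2 n)$, uniformly and without knowledge of the causal order. For finite Markov backgrounds with invertible transition matrices, we prove exact identification at any speed.

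## 1 Introduction

Geiger, Carata and Schölkopf [8] treat performance debugging as a counterfactual query: given what was just observed, would a certain change have improved performance? They meet two difficulties. A production system cannot be perturbed freely, so its causal model has to be assembled from expert knowledge, past data and sandbox experiments. The result is then only a graphical causal model, which leaves counterfactuals undetermined, so they settle for an approximation.

In their Remark 1 they argue that a counterfactual is worth knowing when the system's state, meaning its tuple of background variables, changes slowly. They leave the analysis of this argument open.

We show that this premise removes both difficulties. Part of the reason is intuitive: if the parents of a variable change while its background stays put, one sees two counterfactual worlds in succession. The harder part is to learn which variables are the parents. We prove that two different causal diagrams can never explain the same such process.

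### 1.1 Contributions

- **Unique causal factorization** (Theorem 1). Under three conditions on the observed process alone, there is a finest functional causal model, and all others arise from it by merging variables into blocks. Two causally sufficient models of the process therefore agree on every counterfactual. There is no exceptional set of models.
- **Uniform estimation** (Theorem 2). For slow backgrounds in discrete time, causal effects can be estimated uniformly at the parametric rate, up to logarithms. No lower bound on the strength of arrows is needed. For i.i.d. data with unknown causal order, uniform consistency is impossible even under faithfulness [22].
- **Markov backgrounds of any speed** (Theorem 3). For finite Markov backgrounds, invertibility of the transition matrices can replace slowness.

### 1.2 Structure

Section 2 gives definitions, and Section 3 states the two results on which the rest is built. Sections 4 and 5 treat continuous and discrete time. Section 6 discusses related work and Section 7 concludes. All proofs are in the Appendix.

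## 2 Background

### 2.1 Causal models over time

Let $V=\{V^1,\dots,V^d\}$ be variables with at most $q$ values each, where $q\ge2$. Time is $\mathbb R$ or $\mathbb Z$. For $A\subseteq V$ and a finite set $T$ of times, $A_T$ denotes the values of $A$ at those times. The law of a process means its finite-dimensional distributions.

A *temporal functional causal model (TFCM)* consists of

- an ordered partition of $V$ into *blocks* $b$, where $\mathrm{Pre}(b)$ denotes the union of the blocks before $b$;
- mutually independent stationary *background processes* $(U^b_t)$, with values in arbitrary measurable spaces;
- structural equations $b_t=f_b(\mathrm{Pre}(b)_t,U^b_t)$ with measurable $f_b$.

At each time this is a functional causal model in the sense of Pearl [17]. It is *causally sufficient* if every block is a single variable, and we then index the blocks by $j=1,\dots,d$. Larger blocks accommodate hidden confounding among their members. Consecutive blocks can be *merged* by substituting their equations into one another and joining their backgrounds.

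The *response function* of $b$ is the random map $F^b_t=f_b(\cdot,U^b_t)$ [1]. We regard it as a function of all of $v$ that ignores the coordinates outside $\mathrm{Pre}(b)$. The *influence* $\iota(i\to b)$ is the probability that $F^b_0$ depends on the coordinate $v^i$. The *causal diagram* has an arrow wherever the influence is positive. A set of variables is *ancestral* if it contains the parents of its members.

Two TFCMs are *equivalent* if they have the same blocks and each process $F^b$ has the same law in both. Equivalent models have the same diagram and agree on all interventional and counterfactual probabilities.

For a causally sufficient model and $t\ge0$, put
$$\kappa^j_t(y,y'\mid v,w)=P\big(F^j_0(v)=y,\ F^j_t(w)=y'\big).$$
Let $p^z_t$ be the joint law of $V_0$ and of $V_t$ under the intervention $\mathrm{do}\,Z=z$. By independence of the backgrounds,
$$p^z_t(v,w)=\mathbf 1[w^Z=z]\prod_{V^j\notin Z}\kappa^j_t(v^j,w^j\mid v,w)\prod_{V^j\in Z}P\big(F^j_0(v)=v^j\big).\tag{1}$$
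Its second marginal is the post-interventional distribution. The structural counterfactuals $p(Y_{\mathrm{do}\,Z=z}\mid e)$ used in [8] are conditionals of $p^z_0$. For $t>0$, the law $p^z_t$ describes what actually happens when one observes the system and applies a fix $t$ time units later.

### 2.2 Persistent processes and autonomous sets

A stationary process $(V_t)_{t\in\mathbb R}$ is *persistent* if

- **(P1)** $P(V_T=v_T)>0$ for all finite $T$ and all $v_T$;
- **(P2)** $P(V_t\ne V_0)\to0$ as $t\to0$;
- **(P3)** $P(V_0=v,V_t=w)\to p(v)p(w)$ as $t\to\infty$.

For instance, a TFCM with $p(v)>0$ for all $v$ generates a persistent process if its backgrounds are irreducible finite continuous-time Markov chains or Ornstein–Uhlenbeck processes. No Markov property is required in general.

A set $A\subseteq V$ is *autonomous* if
$$V_T\perp\!\!\!\perp A_{T'}\mid A_T\qquad\text{for all finite }T\subset T'.\tag{2}$$
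It is *3-autonomous* if (2) holds whenever $|T'|\le3$.

Every initial segment $A$ of the blocks of a TFCM is autonomous. Indeed, the other variables at time $t$ are functions of $A_t$ and of backgrounds that are independent of the whole process $A$. For the same reason, ancestral sets of a causally sufficient model are autonomous.

## 3 Two results on autonomous sets

### 3.1 Autonomy determines a mechanism

**Proposition 1.** *Let $V$ be persistent, $A$ autonomous and $Y\subseteq V\setminus A$. There is a process $(F_t)$ of random maps from the range of $A$ to the range of $Y$ such that, for all finite $T$,*
$$P\big(F_t(a_t)=y_t\text{ for all }t\in T\big)=p(y_T\mid a_T).\tag{3}$$
*This process is unique in law, stationary and continuous in probability.*

We call $F$ the *response of $Y$ to $A$*. The proof, by a limit and Kolmogorov's extension theorem, is in Section A.1.

### 3.2 Mechanisms cannot be reversed

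**Proposition 2.** *Let $V$ be persistent, $A$ autonomous and $B$ 3-autonomous. Then the response of $B\setminus A$ to $A$ almost surely depends only on the variables in $A\cap B$.*

The proof is in Section A.2.

**Example 1.** Let $V=\{X,Y\}$. Proposition 2 says that if both $X\to Y$ and $Y\to X$ explain the process, then neither variable influences the other.

To see the idea, consider the Gibbs sampler $K_t$ that starts from $(X_0,X_t)$, draws $(Y_0,Y_t)$, and draws $(X_0,X_t)$ again. If both directions are valid, the spectrum of $K_t$ turns out not to depend on $t$. For large $t$, the sampler consists of two independent copies of one chain. For small $t$, it consists of two copies that stay together once they meet. By the Perron–Frobenius theorem, these can have the same spectrum only if $X$ and $Y$ are independent.

## 4 Problem 1 – identification from observation – and our approach

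### 4.1 Problem statement

We are given the law of the process $V$ and cannot intervene. We know neither the causal order nor anything about the functions $f_b$ or the spaces in which the backgrounds live. We want the diagram and the counterfactuals.

### 4.2 The canonical model

**Theorem 1.** *Let $V$ be persistent.*

1. *There is a TFCM $M^*$ that generates $V$ and has the following property. Every TFCM generating $V$ is equivalent to one obtained by listing the blocks of $M^*$ in an order compatible with its diagram and merging consecutive blocks.*
2. *All causally sufficient TFCMs that generate $V$ are equivalent.*
3. *In a causally sufficient TFCM that generates $V$, a set is ancestral if and only if it is 3-autonomous. Moreover, with $A=\mathrm{Pre}(j)$,*
$$\kappa^j_0(y,y'\mid v,w)=\lim_{t\downarrow0}P\big(V^j_0=y,\ V^j_t=y'\mid A_0=v^A,\ A_t=w^A\big).\tag{4}$$

The proof, which shows that the autonomous sets form a lattice, is in Section A.3. Part 3 gives a procedure that uses only joint laws at three times.

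- **Step 1A: causal order.** Start from the empty set. Repeatedly add a variable such that the enlarged set is 3-autonomous. At most $d^2$ sets have to be examined.
- **Step 1B: arrows and counterfactuals.** Compute (4). There is an arrow $i\to j$ exactly if $\kappa^j_0(\cdot\mid v,w)$ has mass off the diagonal for some $v,w$ that differ only in coordinate $i$. Equation (1) then answers every debugging query exactly.

### 4.3 Application to toy scenarios and discussion

**Example 2 (an invisible arrow).** Example 1 of [8] contrasts $Y=U^Y$ with $Y=X\oplus U^Y$, where $X=U^X$ and both backgrounds are fair bits. No experiment on i.i.d. units separates the two models.

Now let both backgrounds flip at the times of independent unit-rate Poisson processes. In the second model, $X_0$ is still independent of the entire process $Y$, so (2) holds in both directions when $|T'|=2$. Three times reveal the direction. As $t\to0$, the probability of $X_0\ne X_t$ tends to $0$ given $Y_0=Y_t$, but to $1/2$ given $Y_0=Y_t\ne Y_{t/2}$. Hence $\{Y\}$ is not 3-autonomous.

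**Example 3 (a controller).** Let a controller $S$ offset the effect of requests $R$ on latency $L$:
$$R=U^R,\qquad S=R\oplus U^S,\qquad L=R\oplus S\oplus U^L.$$
Take two-state Markov backgrounds with $P(U=1)=1/4$. The processes $R$ and $L$ are independent, and the law at a single time is faithful to the wrong diagram $R\to S\leftarrow L$. Steps 1A and 1B nevertheless return the true diagram, with all three arrows.

**Example 4 (no hypothesis can be dropped).** In each of the following cases, both $X\to Y$ and $Y\to X$ explain a dependent pair.

- Without (P1): $X$ is a two-state chain and $Y=X$.
- Without (P2): the pairs $(X_t,Y_t)$ are i.i.d. with a positive, dependent law.
- Without (P3): $X$ is a two-state chain, and a single coin toss decides whether $Y$ equals $X$ forever or is an independent copy of it.
- Without finite ranges: $Y=(X+U)/\sqrt2$, where $X$ and $U$ are independent Ornstein–Uhlenbeck processes with the same law.

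**Remark 1 (hidden confounding).** Suppose that hidden users drive both $R$ and $S$, as in Figure 1 of [8]. The truth is then a TFCM with blocks $\{R,S\}$ and $\{L\}$. By part 1, $M^*$ gives the correct counterfactuals for all interventions on unions of true blocks. A finer split inside a true block need not be causal. For instance, a variable that reads $U^X$ directly can imitate one that reads $X$.

## 5 Problem 2 – sampled and finite logs – and our approach

### 5.1 Problem statement

Real logs are finite and are recorded in discrete time, so the limit $t\to0$ is unavailable. Identification might also be unstable, with nearly identical logs coming from models whose causal effects are far apart. In this section time is $\mathbb Z$ and all models are causally sufficient.

### 5.2 Slow backgrounds: stability and estimation

Fix the ranges of the variables and numbers $\varepsilon\le1/(8dq)$ and $p_0,\tau>0$. Let $\mathcal M$ be the class of models, with any causal order, that satisfy

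- **(S1)** $P(F^j_{t+1}\ne F^j_t\mid F^j_r,\ r\le t)\le\varepsilon$ for all $j$;
- **(S2)** $P(V_0=v,V_t=w)\ge p_0$ for all $v,w$ and $t\ge1$;
- **(S3)** $|P(H\cap H')-P(H)P(H')|\le e^{-t/\tau}$ for all $t\geq 1$, $H\in\sigma(V_r:r\le0)$ and $H'\in\sigma(V_r:r\ge t)$.

Condition (S1) holds if each background changes with conditional probability at most $\varepsilon$ per step.

Write $\|\cdot\|_{\rm TV}$ for total variation. For $M,M'\in\mathcal M$, let $\eta_L$ be the largest total variation distance between their laws of $(V_0,V_t,V_{t+1})$ over $1\le t\le L$.

**Theorem 2.**

1. *There is a constant $C=C(d,q,p_0)$ with the following property. Let $M,M'\in\mathcal M$, let $L\ge1$ be an integer, and put $\delta=L\eta_L+e^{-L/\tau}$. Then, for all interventions and all $i,j$,*
$$\|p^z_{1,M}-p^z_{1,M'}\|_{\rm TV}\le C\delta,\qquad \iota_{M'}(i\to j)\le C\big(\iota_M(i\to j)+\delta\big).$$
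*In particular, two models in $\mathcal M$ that generate the same process have the same diagram and the same post-interventional distributions.*
2. *There is an estimator $\hat M$ based on $V_1,\dots,V_n$, $n\geq 2$, such that*
$$\sup_{M\in\mathcal M}\ \mathbb E_M\max_{Z,z}\big\|p^z_{1,\hat M}-p^z_{1,M}\big\|_{\rm TV}\le C(d,q,p_0,\tau)\,\frac{\log^2n}{\sqrt n}.$$

The proof, which counts fixed points of random maps, is in Section A.4. The theorem covers the outcome of a fix applied one step after an observation. It also gives the counterfactual law up to an additional error $d\varepsilon$, since (S1) implies $\|p^z_1-p^z_0\|_{\rm TV}\le d\varepsilon$.

**Example 5.** Take any functional causal model whose conditional probabilities are all at least $c>0$. Redraw each background independently with probability $\varepsilon$ per step. All the resulting models lie in one class $\mathcal M$, with $p_0=\varepsilon^dc^{2d}$ and with $\tau$ depending only on $d$ and $\varepsilon$. This class contains arbitrarily weak arrows and exact cancellations.

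### 5.3 Markov backgrounds of any speed

**Theorem 3.** *Let $M$ and $M'$ generate the same process on $\mathbb Z$, with $p(v)>0$ for all $v$. Suppose that every background process of either model is a finite, irreducible, aperiodic Markov chain with an invertible transition matrix. Then each $F^j_0$ has the same law in both models. Hence they have the same diagram and agree on all interventional and counterfactual probabilities at a given time.*

The proof is in Section A.5. The numbers of hidden states may be unknown and may differ between the two models. An irreducible finite continuous-time chain satisfies the hypothesis at every sampling interval.

### 5.4 Discussion

The models assume that mechanisms act within one sampling step, as does the static model of [8]. The constants in our proof of Theorem 2 grow at least exponentially in $d$. The estimator is a minimum-distance estimator, and we make no claim about its running time. We report no experiments.

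## 6 Related work

The closest work is the causal de Finetti theory of Guo et al. [9]. They use condition (2) for exchangeable sequences and prove a representation theorem, of which Proposition 1 is a counterpart. They identify the diagram assuming faithfulness to the unrolled graph, and Reizinger et al. [21] weaken the variability that this requires. Methods based on changing mechanisms [11] also rest on faithfulness-type assumptions. In our setting the required dependences are proved to be present, the response functions are identified as well, and one trajectory suffices.

A second line of work restricts the mechanisms, for example to additive noise [18, 19], linear filters [6] or background variables with few states [15]. Recent results on Markov switching models [12] identify the regimes, and rely on faithfulness or such restrictions for the diagrams. Nonlinear independent component analysis also exploits temporal dependence of the sources [14], but it needs an invertible mixing map. Our observations may lose almost all information about the backgrounds. Brehmer et al. [3] learn from pairs that share their noise, assuming invertible mechanisms and an intervention between the two members of a pair.

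Regarding Theorem 2, the impossibility result of Robins et al. [22] has been answered with strong faithfulness [25] and $k$-triangle-faithfulness [24]. These approaches reach only the effects that are determined within a Markov equivalence class. The causal hierarchy theorem [2] says that lower levels of causal information almost never determine higher ones. It concerns distributions at a single time, so it does not conflict with Theorem 1.

Several ingredients come from elsewhere.

- That temporal stability can reveal unit-level effects in experiments goes back at least to Holland [10].
- Condition (2) is related to strict exogeneity [23] and to "no signalling in time" in physics, where consistency of this kind is also used to construct joint laws [5].
- Reducing multivariate to bivariate identification by conditioning follows [20].
- The spectral theory of two-block Gibbs samplers [16] and the use of eigenfunction differences for Markovian couplings [4] are classical.
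- Invertibility of the transition matrix is a standard condition for hidden Markov models [7].

To our knowledge, the conservation of the spectrum across lags and its causal consequences are new.

## 7 Conclusions

Slowly changing backgrounds were proposed in [8] as the condition under which counterfactuals are useful. For causally sufficient systems with finite ranges, under positivity and mixing, the same condition makes the whole functional model learnable from passive observation. Two questions remain open: efficient estimation for large sparse diagrams, and a classification of the exceptions for continuous variables, which include the Gaussian case of Example 4.

## A Appendix

### A.1 Proof of Proposition 1

For a list $\ell=((t_1,a_1),\dots,(t_m,a_m))$ with distinct times, let $\mu_\ell$ be the law of $(Y_{t_1},\dots,Y_{t_m})$ given $A_{t_i}=a_i$ for all $i$. It is defined by (P1). Autonomy says that these laws are consistent under deletion of entries. Put
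$$\omega(h)=\sup_{0<|t|\le h}\max_aP(Y_t\ne Y_0\mid A_0=A_t=a).$$
By (P1) and (P2), $\omega(h)\to0$ as $h\to0$.

Let $\ell$ and $\ell'$ have the same values $a_i$, with corresponding times differing by at most $h$. If all $2m$ times are distinct, the law of the concatenated list couples $\mu_\ell$ and $\mu_{\ell'}$, so $\|\mu_\ell-\mu_{\ell'}\|_{\rm TV}\le m\omega(h)$. Otherwise we pass through a third, nearby list and obtain the bound $2m\omega(2h)$.

Thus $\mu_\ell$ is uniformly continuous in the times and extends to lists with repeated times. The extension remains consistent and shift invariant. Kolmogorov's theorem gives variables $F_t(a)$ that form a stationary process and satisfy (3).

Any process satisfying (3) has $P(F_t(a)\ne F_u(a))\le\omega(|t-u|)$. It is therefore continuous in probability, and its finite-dimensional laws are the limits just constructed. ∎

### A.2 Two lemmas and the proof of Proposition 2

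The following notation is used in all remaining proofs. Given $A,B\subseteq V$, put
$$S=A\cap B,\qquad X=A\setminus B,\qquad Y=B\setminus A,$$
and fix a value $s$ of $S$. Write $X_{0,t}=(X_0,X_t)$. Conditional laws are regarded as stochastic matrices with rows indexed by the condition. For $t>0$, and conditionally on $S_0=S_t=s$, define
$$\Phi_t=P(Y_{0,t}\mid X_{0,t}),\qquad\Psi_t=P(X_{0,t}\mid Y_{0,t}),\qquad K_t=\Phi_t\Psi_t.$$
Let $\Phi,\Psi,K$ be the analogous matrices for $X_0$ and $Y_0$ given $S_0=s$.

The matrices $\Phi_t$ and $\Psi_t$ are adjoint conditional expectation operators. So $K_t$ is diagonalizable with eigenvalues in $[0,1]$, and the eigenvalue $1$ is simple by positivity. If $p_{ab}$ denotes the joint law of $X_{0,t}$ and $Y_{0,t}$ given $S_0=S_t=s$, then
$$\operatorname{tr}K_t=1+\chi_t^2,\qquad\chi_t^2:=\sum_{a,b}\frac{(p_{ab}-p_ap_b)^2}{p_ap_b}.\tag{5}$$
The same holds for $K$, and we write $\operatorname{tr}K=1+\chi^2$.

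For distinct $t,u>0$, let $Q=P(\cdot\mid S_0=S_t=S_u=s)$ and
$$E^X=Q(X_{0,u}\mid X_{0,t}),\quad E^Y=Q(Y_{0,u}\mid Y_{0,t}),\quad\Gamma=Q(Y_{0,u}\mid X_{0,t}),\quad\tilde\Phi=Q(Y_{0,t}\mid X_{0,t}).$$

**Lemma 1.** *If $A$ is 3-autonomous, then $\Gamma=E^X\Phi_u$ and $\tilde\Phi=\Phi_t$. If $B$ is 3-autonomous, then $\Gamma=\tilde\Phi E^Y$. If both are, then*
$$E^X\Phi_u=\Phi_tE^Y,\qquad E^Y\Psi_u=\Psi_tE^X,\qquad E^XK_u=K_tE^X.\tag{6}$$

*Proof.* Apply (2) to $A$ with $T'=\{0,t,u\}$. Taking $T=\{0,u\}$ shows that, under $Q$, the law of $Y_{0,u}$ given $(X_0,X_t,X_u)$ is row $X_{0,u}$ of $\Phi_u$. Averaging over $X_u$ gives $\Gamma=E^X\Phi_u$. Taking $T=\{0,t\}$ gives $\tilde\Phi=\Phi_t$.

Now apply (2) to $B$ with $T=\{0,t\}$. Under $Q$, the variable $Y_u$ is then independent of $X_{0,t}$ given $Y_{0,t}$. Hence $\Gamma=\tilde\Phi E^Y$.

This proves the first identity in (6), and the second is symmetric. Finally, $E^X\Phi_u\Psi_u=\Phi_tE^Y\Psi_u=\Phi_t\Psi_tE^X$. ∎

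**Lemma 2.** *Let $J$ be a stochastic matrix on pairs $(x,x')$. Suppose that its row $(x,x')$ has marginals $K[x,\cdot]$ and $K[x',\cdot]$, and that each row $(x,x)$ is supported on the diagonal. If $J$ and $K\otimes K$ have the same characteristic polynomial, then $\operatorname{tr}K=1$.*

*Proof.* Otherwise, let $\lambda\in(0,1)$ be the largest eigenvalue of $K$ below $1$, and let $m$ be its multiplicity. The matrix $K\otimes K$ has the simple eigenvalue $1$. Its next eigenvalue is $\lambda$, with multiplicity exactly $2m$.

Splitting the pairs into diagonal and off-diagonal ones makes $J$ block triangular. Its diagonal blocks are $K$ and a nonnegative matrix $R$ on the off-diagonal pairs. So $R$ has spectral radius $\lambda$, and this eigenvalue has algebraic multiplicity $m$.

If $K\varphi=\lambda\varphi$, then $g(x,x')=\varphi(x)-\varphi(x')$ satisfies $Jg=\lambda g$. Since $g$ vanishes on the diagonal, $Rg=\lambda g$. The map $\varphi\mapsto g$ is injective on the eigenspace, which contains no nonzero constant. These antisymmetric functions therefore make up the whole $\lambda$-eigenspace of $R$.

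By the Perron–Frobenius theorem, a nonnegative matrix has a nonzero nonnegative eigenvector for its spectral radius. Such a vector cannot be antisymmetric, which is a contradiction. ∎

*Proof of Proposition 2.* Fix $s$ and $t>0$. By (P1) and (P2), $E^X$ tends to the identity as $u\to t$. By (6), $K_u$ is then similar to $K_t$ for all $u$ near $t$. So the characteristic polynomial of $K_t$ is locally constant on $(0,\infty)$, and hence constant. By (P3), $K_t\to K\otimes K$ as $t\to\infty$, so this polynomial is that of $K\otimes K$.

Let $J$ be a limit point of $K_t$ as $t\downarrow0$. By (2) with $|T|=1$, the rows of $\Phi_t$ and $\Psi_t$ have marginals given by $\Phi$ and $\Psi$. The rows of $K_t$ and of $J$ therefore have marginals given by $K$. By (P2), the rows of $\Phi_t$ and $\Psi_t$ indexed by diagonal pairs concentrate on the diagonal as $t\downarrow0$.

Lemma 2 now gives $\operatorname{tr}K_t=(\operatorname{tr}K)^2=1$ for every $t>0$. By (5), all rows of $\Phi_t$ are equal.

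Let $F$ be the response of $Y$ to $A$. For values $x,x',y$, put $D_t=\mathbf 1[F_t(s,x)=y]-\mathbf 1[F_t(s,x')=y]$. By (3),
$$\mathbb E[D_0D_t]=\Phi_t[xx,yy]-\Phi_t[xx',yy]-\Phi_t[x'x,yy]+\Phi_t[x'x',yy].\tag{7}$$
The right side is zero. Letting $t\to0$ gives $\mathbb ED_0^2=0$. Thus $F_0(s,x)=F_0(s,x')$ almost surely. ∎

### A.3 Proof of Theorem 1

**The autonomous sets form a lattice.** Both $\emptyset$ and $V$ are autonomous. Let $A$ and $B$ be autonomous, put $W=V\setminus(A\cup B)$, and let $(F^Y,F^W)$ be the response of $Y\cup W$ to $A$. By Proposition 2, $F^Y$ depends only on $S$. So, for $T\subset T'$,
$$p(y_{T'},w_T\mid s_{T'},x_{T'})=P\big(F^Y_t(s_t)=y_t\ \ \forall t\in T',\quad F^W_t(s_t,x_t)=w_t\ \ \forall t\in T\big).\tag{8}$$

By (8), $p(y_T\mid s_{T'})$ depends only on $y_T$ and $s_T$. By autonomy of $B$, we have $p(x_T,w_T\mid y_T,s_{T'})=p(x_T,w_T\mid y_T,s_T)$. Multiplying the two shows that $S=A\cap B$ is autonomous.

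Dividing (8) by its sum over $w_T$ shows that $p(w_T\mid s_{T'},x_{T'},y_{T'})$ does not depend on $x_{T'\setminus T}$. By symmetry, it does not depend on $y_{T'\setminus T}$ either. Since all configurations have positive probability, it equals $p(w_T\mid s_{T'},x_T,y_T)$. By autonomy of $A$, this is $p(w_T\mid s_T,x_T,y_T)$. So $A\cup B$ is autonomous.

**Construction of $M^*$.** For each variable, take the smallest autonomous set that contains it. Put two variables in the same block $b$ if these sets agree, and call the common set $\langle b\rangle$. Every autonomous set is a union of blocks, and it contains $\langle b\rangle$ whenever it contains $b$.

Call an order of the blocks *admissible* if $b'$ precedes $b$ whenever $\langle b'\rangle\subsetneq\langle b\rangle$. In an admissible order, each initial segment is the union of the sets $\langle b\rangle$ over its blocks, so it is autonomous.

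Fix such an order. Let $F^b$ be the response of $b$ to $\mathrm{Pre}(b)$, take these processes independent, and use them as the backgrounds of $M^*$. By (3) and the chain rule, $M^*$ generates $V$.

Apply Proposition 2 with $A=\mathrm{Pre}(b)$ and $B=\langle b\rangle$. It shows that $F^b$ depends only on $A\cap B=\langle b\rangle\setminus b$. Thus $F^b$ is the response of $b$ to this autonomous set, and all admissible orders give equivalent models.

**Parts 1 and 2.** Let $M$ generate $V$. Its initial segments are autonomous. Hence there is an admissible order in which each block of $M$ is a run of consecutive blocks of $M^*$. Merge these runs.

The merged model and $M$ have the same ordered blocks, and both generate $V$. In both, the response function of a block $b$ satisfies (3) with $A=\mathrm{Pre}(b)$. By uniqueness in Proposition 1, the two models are equivalent. If $M$ is causally sufficient, no merging has taken place, so $M$ is equivalent to $M^*$.

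**Part 3.** Ancestral sets are autonomous by Section 2.2. Conversely, let $B$ be 3-autonomous and $V^j\in B$. Proposition 2 with $A=\mathrm{Pre}(j)$ shows that $F^j$ depends only on variables in $B$. So $B$ is ancestral. Equation (4) follows from (3) and continuity in probability. ∎

### A.4 Proof of Theorem 2

In the proof of part 1, the constants $C$ and those in $O(\cdot)$ depend only on $d,q,p_0$. We may assume that $\delta$ is smaller than any fixed constant of this kind, since the claim is otherwise trivial. Write $\eta=\eta_L\le\delta$.

We use one elementary fact. Let $\xi_0,\xi_1$ be identically distributed and finite-valued, with $P(\xi_1\ne\xi_0\mid\xi_0)\le3/8$. Their joint law is $5/8$ times the diagonal coupling plus $3/8$ times some other coupling. By Cauchy–Schwarz, every real function $g$ satisfies
$$\tfrac14\,\mathbb E\,g(\xi_0)^2\le\mathbb E[g(\xi_0)g(\xi_1)]\le\mathbb E\,g(\xi_0)^2.\tag{9}$$
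By (S1), this applies to any tuple of at most $2d(q+1)$ independent response processes, because $2d(q+1)\varepsilon\le3/8$.

**Setup.** Let $A$ be an initial segment of $M$ and $B$ an initial segment of $M'$, and fix $s$. Unprimed quantities from Section A.2 are computed under $M$, and primed ones under $M'$.

Solving the equations of $M$ outside $A$, with $S=s$, gives random maps $F_t$ from the range of $X$ to the range of $Y$. Solving the equations of $M'$ outside $B$ gives maps $G_t$ in the opposite direction. Take the processes $F$ and $G$ independent, and identify maps with 0–1 stochastic matrices. Then
$$\Phi=\mathbb EF_0,\quad\Phi_t=\mathbb E[F_0\otimes F_t],\quad\Psi'=\mathbb EG_0,\quad\Psi'_t=\mathbb E[G_0\otimes G_t].\tag{10}$$

**Step 1: the spectrum is almost conserved.** Let $1\le t\le L$ and $u=t+1$. Given the past, $V_{t+1}=V_t$ with probability at least $1-d\varepsilon\ge7/8$. This has two consequences. The diagonal entries of $E^X$ are at least $7/8$, so its inverse is bounded. Also, by (S2), every conditioning event in the matrices of Lemma 1 has probability at least $p_0/2$, so primed and unprimed versions differ by $O(\eta)$.

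The set $A$ is autonomous under $M$, and $B$ is autonomous under $M'$. Lemma 1 gives $\Gamma=E^X\Phi_u$, $\tilde\Phi=\Phi_t$ and $\Gamma'=\tilde\Phi'(E^Y)'$. Together with the symmetric argument, this yields
$$E^X\Phi_u=\Phi_tE^Y+O(\eta),\qquad E^Y\Psi_u=\Psi_tE^X+O(\eta).\tag{11}$$
Hence $K_{t+1}=(E^X)^{-1}K_tE^X+O(\eta)$. By (S3), $K_L=K\otimes K+O(e^{-L/\tau})$. Taking traces of powers and summing over $t$ gives
$$\operatorname{tr}K_1^k=(\operatorname{tr}K^k)^2+O(\delta)\qquad(1\le k\le q+1).\tag{12}$$

We need a sharper statement for $k=1$. A stochastic matrix acts on functions modulo constants, and we mark this action with a bar. For a square stochastic matrix, passing to the quotient lowers the trace by $1$. So (5) gives $\operatorname{tr}\bar\Phi_t\bar\Psi_t=\chi_t^2$. It also shows that any two rows of $\Phi_t$, or of $\Psi_t$, differ by $O(\chi_t)$. Hence $\bar\Phi_t$ and $\bar\Psi_t$ are $O(\chi_t)$.

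Passing to the quotient in (11), we get
$$\bar E^X\bar\Phi_u\bar\Psi_u=\bar\Phi_t\bar\Psi_t\bar E^X+O\big(\eta(\chi_t+\chi_u)\big).$$
Thus $|\chi_u^2-\chi_t^2|\le C\eta(\chi_t+\chi_u)$, that is, $|\chi_u-\chi_t|\le C\eta$.

Define $\chi_\infty\geq 0$ by $1+\chi_\infty^2=(1+\chi^2)^2$. This is the value of $\chi_t$ when the two times are independent. By (5) and (S2), $\chi_t$ is a Lipschitz function of the law of $(V_0,V_t)$, so $|\chi_L-\chi_\infty|\le Ce^{-L/\tau}$. Therefore
$$|\chi_1-\chi_\infty|\le C\delta.\tag{13}$$

**Step 2: counting fixed points.** We show that
$$\operatorname{tr}K\le q+\tfrac14\quad\Longrightarrow\quad P(F_0\text{ is not constant})\le C\delta.\tag{14}$$
Take $k\le q+1$ independent copies of $(F,G)$ and put
$$N_t=\operatorname{tr}\big(F^{(1)}_tG^{(1)}_t\cdots F^{(k)}_tG^{(k)}_t\big).$$
This is the number of fixed points of a map, so it is an integer. By (10),
$$\mathbb EN_0=\operatorname{tr}\big[(\Phi\Psi')^k\big],\qquad\mathbb E[N_0N_1]=\operatorname{tr}\big[(\Phi_1\Psi'_1)^k\big].$$
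An integer-valued variable whose mean has fractional part $\theta$ has variance at least $\theta(1-\theta)$. Applying (9) to $N_t-\mathbb EN_t$, we obtain
$$\operatorname{dist}(\mathbb EN_0,\mathbb Z)\le2\operatorname{Var}N_0\le8\operatorname{Cov}(N_0,N_1).\tag{15}$$
By (12), the covariance is $O(\delta)$. So each $m_k:=\operatorname{tr}K^k$ lies within $C\delta$ of an integer.

We have $q+\frac14\ge m_1\ge\dots\ge m_{q+1}\ge1$, so two consecutive terms are near the same integer. Hence, for some $k\le q$,
$$\sum_\lambda\lambda^k(1-\lambda)\le C\delta,$$
where the sum runs over the eigenvalues of $K$. All entries of $K$ are at least $p_0$, so its eigenvalues other than $1$ are at most $1-p_0$. They are therefore $O(\delta^{1/q})$. For small $\delta$, this gives $\chi^2\le1/4$ and $\chi_\infty\le2\chi$.

Now take $k=1$. The integer nearest to $\mathbb EN_0$ is $1$, and
$$\mathbb EN_0-1=\operatorname{tr}\bar\Phi\bar\Psi'=\chi^2+O(\eta\chi),\qquad\mathbb E[N_0N_1]-1=\chi_1^2+O(\eta\chi_1).$$
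With (13), this gives
$$\operatorname{Cov}(N_0,N_1)=\chi_1^2-\chi_\infty^2+O\big(\eta(\chi+\chi_1)\big)=O\big(\delta(\chi+\delta)\big).$$
Then (15) yields $\chi^2\le C\delta(\chi+\delta)$. So $\chi\le C\delta$, and $\chi_1\le C\delta$ by (13).

The rows of $\Phi_1$ thus differ by $O(\delta)$. Equations (7) and (9) give $\mathbb ED_0^2\le C\delta$ for all $x,x',y$. A union bound proves (14).

**Step 3: arrows against the other order are weak.** Number the variables in the order of $M'$. We show by downward induction on $i$ that
$$\iota_M(i\to j)\le C\delta\qquad\text{for all }j<i.$$
This is trivial unless $V^i\in\mathrm{Pre}_M(j)$. In that case take $A=\mathrm{Pre}_M(j)$ and $B=\{V^1,\dots,V^{i-1}\}$, so that $V^i\in X$ and $V^j\in Y$.

By the induction hypothesis, which is empty for $i=d$, the following holds outside an event of probability $C\delta$: no $F^l_0$ with $l<i$ depends on a variable of index greater than $i$. The equations for $Y$ then involve only $S$, $Y$ and $V^i$. So $F_0$ takes at most $q$ values, and
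$$\operatorname{tr}(F_0\Psi)=\sum_x\Psi[F_0(x),x]\le q.$$
Taking expectations gives $\operatorname{tr}K\le q+C\delta$. Hence (14) applies for every $s$. The $V^j$-component of $F_0$ is $F^j_0(s,\cdot)$, which completes the induction. The same statement holds with $M$ and $M'$ exchanged.

**Step 4: proof of part 1.** Fix $j$ and let $R=\mathrm{Pre}_M(j)\cap\mathrm{Pre}_{M'}(j)$. By Step 3, in either model, $F^j_0$ and $F^j_1$ depend only on $R$ with probability $1-O(\delta)$. So $\kappa^j_1(y,y'\mid v,w)$ changes by $O(\delta)$ when coordinates outside $R$ change.

The observable quantity $P(V^j_0=y,V^j_1=y'\mid R_0=v^R,R_1=w^R)$ is an average of $\kappa^j_1$ over those coordinates. It differs between the two models by $O(\eta)$. Hence the kernels $\kappa^j_1$ of $M$ and $M'$ differ by $O(\delta)$, and (1) gives the first inequality.

For $v,w$ that differ only in coordinate $i$, put $D_t=\mathbf 1[F^j_t(v)=y]-\mathbf 1[F^j_t(w)=y]$. The sum of $\mathbb ED_0^2$ over all such $v,w,y$ lies between $\iota(i\to j)$ and $C\iota(i\to j)$. By (9), it is within a factor $4$ of the sum of $\mathbb E[D_0D_1]$, which is a linear function of $\kappa^j_1$. This gives the second inequality. If the two processes have the same law, let $L\to\infty$.

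**Step 5: proof of part 2.** Constants may now depend on $\tau$, and we may assume that $n$ is large. Put $L=\lceil\tau\log n\rceil$. For $t\le L$, let $\hat P_t$ be the empirical law of $(V_r,V_{r+t},V_{r+t+1})$ over $1\le r\le n-L-1$. For a model $M'$, let $\rho(M')$ be the largest total variation distance, over $t\le L$, between $\hat P_t$ and the corresponding law under $M'$.

By (S3), indicators of two such triples whose starting times differ by $h>L+1$ have covariance at most $e^{-(h-L-1)/\tau}$. Each entry of $\hat P_t$ is therefore unbiased with variance $O(L/n)$. Bounding the maximum by the root of the sum of squares gives $\mathbb E_M\rho(M)\le CL/\sqrt n$.

Choose $\hat M\in\mathcal M$ minimizing $\rho$ up to $1/n$. The choice can be made measurably from a countable subfamily whose triple laws are dense. Then $\eta_L(M,\hat M)\le2\rho(M)+1/n$, so $\mathbb E\delta\le CL^2/\sqrt n$. Part 1 completes the proof. ∎

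### A.5 Proof of Theorem 3

We use three standard facts about algebraic groups over $\mathbb C$ [13].

- A nonempty Zariski-closed subsemigroup of a general linear group is a group.
- The identity component of an algebraic group is irreducible, has finite index, and lies in every closed subgroup of finite index.
- A product of irreducible varieties is irreducible.

Let $\Pi$ be the block diagonal matrix formed from all transition matrices of both models. Let $\mathcal G$ be the Zariski closure of $\{\Pi^t:t\ge1\}$ in the general linear group. It is a group.

Keeping only every $N$-th observation replaces $\Pi$ by $\Pi^N$ and does not change the claim. Choose $N$ to be a large multiple of the number of components of $\mathcal G$. The new closure is then the identity component, and all transition probabilities are positive. We may thus assume that $\mathcal G$ is irreducible and that (P1) and (P3) hold.

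In either model, the probability of an event about the backgrounds at times $t_1\le\dots\le t_m$ is a polynomial in the entries of the matrices $\Pi^{t_{i+1}-t_i}$. The same polynomial applies when some gaps are zero. By density, we have the following principle.

$(\ast)$ *A polynomial identity that holds for all positive gaps holds on $\mathcal G^{m-1}$, and hence also when gaps are zero.*

Fix $j$, and take $A=\mathrm{Pre}_M(j)$ and $B=\mathrm{Pre}_{M'}(j)\cup\{V^j\}$. Both sets are autonomous. Fix $s$ and define $F$ and $G$ as in Section A.4. By (10), $K_t=\mathcal K(\Pi^t)$ for a matrix $\mathcal K$ with polynomial entries, where
$$J:=\mathcal K(I)=\mathbb E[F_0\otimes F_0]\;\mathbb E[G_0\otimes G_0].$$

For $u>t$, multiply each row of $E^X$ by the probability of its conditioning event, including $S_0=S_t=S_u=s$. The determinant of the resulting matrix is a polynomial $\Delta(\Pi^t,\Pi^{u-t})$. Let $\theta(g)$ be any coefficient of the characteristic polynomial of $\mathcal K(g)$. By (6) and $(\ast)$,
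$$\Delta(g,h)\,\big(\theta(gh)-\theta(g)\big)=0\qquad\text{on }\mathcal G\times\mathcal G.$$
The value $\Delta(\Pi,I)$ is the determinant of a diagonal matrix with positive diagonal, so it is nonzero. Since $\mathcal G\times\mathcal G$ is irreducible, the second factor vanishes identically. Thus $\theta$ is constant on $\mathcal G$.

It follows that $J$, every $K_t$, and their limit $K\otimes K$ share one characteristic polynomial. The matrix $J$ satisfies the other hypotheses of Lemma 2 by construction. So $\chi_t=0$ for all $t\ge1$. By (7), $\mathbb E[D_0D_t]=0$ for all $t\ge1$, and by $(\ast)$ also for $t=0$.

Hence $F^j$ in $M$ depends only on $R=\mathrm{Pre}_M(j)\cap\mathrm{Pre}_{M'}(j)$. By symmetry, so does $F^j$ in $M'$. For distinct times, both models therefore satisfy
$$P\big(F^j_{t_i}(r_i)=y_i\ \ \forall i\big)=P\big(V^j_{t_i}=y_i\ \ \forall i\ \big|\ R_{t_i}=r_i\ \ \forall i\big).$$
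By $(\ast)$, the left sides of the two models also agree when all the times coincide. Letting the $r_i$ run through the range of $R$ shows that $F^j_0$ has the same law in both. ∎
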